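# Random Filtrations Do Not Rescue Spectral Graph Persistence

Claude

*Autonomous unpublished manuscript*

## Abstract

SpectRe decorates the persistence diagram of a graph filtration with Laplacian spectra. If independent continuous noise is added to the filtration, all ties disappear and the diagram reports an exact spectrum after every single edge. Since random features make graph neural networks universal, one might expect a few noisy diagrams to separate any two graphs. We show that exponentially many can be needed. There are 6-regular graphs on $n$ vertices whose diagrams, under a uniformly random edge order, are at total variation distance $\exp(-\Theta(n))$. The upper bound holds for all color-dependent noise laws, for vertex filtrations, and with spectra replaced by the $\Omega(n)$-dimensional Weisfeiler–Leman test. For any fixed dimension, it extends to $2^{\Omega(n)}$ graphs that are pairwise $\Omega(n)$ edits apart. Randomness shared by the edges at a vertex does help: $\Theta(\log n)$ shared bits per vertex are necessary and sufficient for separation with polynomially many samples.

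## 1 Introduction

Message-passing graph neural networks (GNNs) are limited by the Weisfeiler–Leman (WL) test [12, 18], and persistent homology (PH) is a common way to supply what they miss [2]. RePHINE [10] adds local color information to persistence pairs. SpectRe, introduced by Ji, Souza and Garg [11], further adds the Laplacian spectrum of the component in which each persistence event occurs.

Ties limit these descriptors. A color-based filtration inserts all edges of one color type at once, so a symmetric graph may produce few distinct spectra. In the experiments of [11], SpectRe separates only 4% of the pairs built from the Cai–Fürer–Immerman (CFI) construction [4]. Ties are also where its local stability can fail. It is therefore natural to ask: **how expressive is SpectRe when ties are broken at random?**

There are reasons for optimism. Random node features make GNNs universal [1], and random deletions increase their power [15]. For a suitably chosen filtration, the WL labels of the successive subgraphs decide isomorphism [17]. Moreover, continuous noise gives every edge a unique name, so listing the incident edge values at each vertex recovers the graph.

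We prove that SpectRe can nevertheless require exponentially many samples. The same holds for every descriptor that tracks components and applies a WL test, even one of linear dimension, to each level of the filtration separately.

Our key idea is to choose where two graphs differ after looking at the noise. CFI graphs differ by a parity twist that can be placed anywhere. We place it in a small set of edges that all happen to arrive late. Before those edges arrive, the two filtrations are identical. Afterwards, so much of the graph is present that the twist can evade the WL test.

The closest earlier result is due to Nerem et al. [13]. They use CFI gadgets to show that WL patterns under random colorings from a fixed finite palette can be exponentially close in total variation. They deduce that uniformly Lipschitz GNNs with continuous random features are not universal. Our bounds concern continuous noise that is read exactly, with no regularity assumption on the readout. Such noise leaves no symmetry in the weighted graph. Table 1 lists the results, and all proofs are in the Appendix.

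**Table 1: Summary of results.**

| Result | Statement |
|---|---|
| **Independent noise (Section 3)** | |
| SpectRe is a level-wise descriptor | Proposition 3.3 |
| Total variation distance $\exp(-\Theta(n))$ | Theorem 3.4 |
| Exponential sample complexity | Corollary 3.5 |
| **Distant graphs and shared randomness (Section 4)** | |
| Exponentially many distant graphs remain confusable | Theorem 4.1 |
| Logarithmically many shared bits suffice | Proposition 4.2 |

## 2 Preliminaries

Graphs are finite and simple, with vertex colors in a finite set $X$. Isomorphisms preserve colors. The **edit distance** of two graphs is the least number of adjacency disagreements under a color-preserving bijection. We write $d_{TV}$ for total variation distance.

### 2.1 Filtrations and SpectRe

A **valuation** of $G$ gives each vertex $x$ a label $\ell(x)\in\{0,1\}^b$ and a value $a(x)\in\mathbb R$, and each edge $xy$ a value $w(xy)>0$. When $b=0$ there are no labels. In the **edge filtration**, $G_t$ has all vertices and the edges with $w\le t$. In the **vertex filtration**, $G_t$ is induced by the vertices with $a\le t$.

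**Definition 2.1** ([11]). The **SpectRe diagram** of the edge filtration consists of:

- a tuple $(0,d,\alpha,\gamma,\rho)$ for each vertex $x$, where $d$ is its death time, $\alpha=a(x)$ and $\gamma=\min_y w(xy)$;
- a tuple $(1,d,0,0,\rho)$ for each independent cycle, where $d$ is its birth time.

In both cases $\rho$ lists the nonzero Laplacian eigenvalues of the component of $G_d$ containing the vertex or cycle, with $G_\infty=G$. When components merge, the surviving representative has least $\alpha$ and, subject to that, greatest $\gamma$. Further ties do not affect the diagram.

Dropping $\rho$ gives RePHINE. Every edge either merges two components or closes a cycle, so the finite $d$-entries list exactly the edge values.

### 2.2 WL equivalence

In each round of the **bijective $k$-pebble game**, Spoiler picks up one of $k$ pairs of pebbles. Duplicator names a bijection between the two vertex sets, and Spoiler places the pair on a vertex and its image. Duplicator loses if the pebbled pairs fail to preserve colors, labels, equality or adjacency. We write $G\equiv_kH$ if she can play forever. This is equivalent to indistinguishability by the $(k-1)$-dimensional WL test [4, 9].

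It is standard that $G\equiv_3H$ implies equal Laplacian spectra. Indeed, induction on $j$ shows that winning positions preserve the entries $(L^j)_{xy}$: in the matrix product, match the summands by Duplicator's bijection. Hence all traces $\operatorname{tr}L^j$ agree.

## 3 Persistence under Random Filtrations

### 3.1 Noise and level-wise descriptors

**Definition 3.1.** A **random filtration with $b$ shared bits** consists of probability laws $\mu_p$ on $\mathbb R$ and $\mu_{pq}=\mu_{qp}$ on $\mathbb R_{>0}$, indexed by types $p,q\in X\times\{0,1\}^b$. To sample a valuation, draw independent uniform labels, and let $p(x)$ be the color of $x$ together with its label. Given the labels, draw all values independently, with
$$a(x)\sim\mu_{p(x)},\qquad w(xy)\sim\mu_{p(x)p(y)}.$$
We write $\operatorname{SpectRe}(G,\mu)$ for the law of the resulting diagram.

Point masses with $b=0$ give the filtrations of [11]. Other choices give random tie-breaking, or noise with learned color-dependent parameters. The **uniform filtration** has $b=0$ and all laws uniform on $(0,1)$.

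**Definition 3.2.** Fix one of the two kinds of filtration. Two valued graphs $G,H$ are **$k$-twins** if there is a bijection between their vertices that

1. preserves colors, labels and vertex values, and
2. for every $t$, maps the vertex set of each component $C$ of $G_t$ onto that of a component $C'$ of $H_t$ with $C\equiv_kC'$.

A measurable descriptor that takes equal values on $k$-twins is **level-wise of order $k$**.

Being $k$-twins is an equivalence relation, and isomorphic valued graphs are twins. A level-wise descriptor may use all exact values, the full merge history, and a WL test of every component at every level.

**Proposition 3.3.** *SpectRe is level-wise of order 3 for the edge filtration. Vertex-level PH, together with the Laplacian spectra of all levels, is level-wise of order 3 for the vertex filtration.*

### 3.2 Expressive power

**Theorem 3.4.** *There is a constant $c>0$ such that, for every sufficiently large $n$ divisible by 8, there are 6-regular colored graphs $G,H$ on $n$ vertices with the following properties.*

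*(a) For every random filtration without shared bits, and for either kind of filtration, their valuations can be coupled to be $\lfloor cn\rfloor$-twins with probability at least $1-\exp(-cn)$.*

*(b) The graphs are non-isomorphic even when colors are ignored. For the uniform filtration $\mu$,*
$$4^{-n}\le d_{TV}\big(\operatorname{SpectRe}(G,\mu),\operatorname{SpectRe}(H,\mu)\big)\le\exp(-cn).$$

The graphs are fixed before the noise laws are chosen, so training those laws cannot help. The uniform filtration ignores colors, so (b) also holds for monochromatic graphs.

**Corollary 3.5.** *No deterministic color-based filtration gives these graphs different SpectRe diagrams. Suppose a test observes level-wise descriptors of order $\lfloor cn\rfloor$ under $T$ adaptively chosen, freshly sampled random filtrations without shared bits. Its acceptance probabilities on $G$ and $H$ differ by at most $T\exp(-cn)$. Conversely, $O(16^n)$ SpectRe diagrams from the uniform filtration distinguish them with probability at least $2/3$.*

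Thus noise does add expressive power, but on this pair its use takes $\exp(\Theta(n))$ samples.

To see the intuition, run the uniform filtration backwards. The edges of our graphs come in bundles of eight. A partly deleted bundle blocks the movement of the twist, while a fully deleted bundle hides it. After a small fraction $q$ of the edges has been deleted, about $8q$ of the bundles are affected and about $q^8$ are gone. For small constant $q$, the affected bundles are too few to break up an expander, yet there are linearly many hiding places.

## 4 Distant Graphs and Shared Randomness

The graphs in Theorem 3.4 differ in a bounded number of edges, so one might still hope to identify graphs approximately. One might also hope that a few random bits at each vertex would suffice when combined with continuous noise. The next theorem rules out both possibilities.

**Theorem 4.1.** *For every $k\ge3$ there is a constant $C$ such that, for all integers $b\ge0$ and $M\ge C$, there is a family of at least $2^{M/5}$ graphs on a common colored vertex set with the following properties.*

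1. *They have at most $C\,2^{Cb}M$ vertices, degree at most $C$, and color classes of size at most 8.*
2. *Their pairwise edit distances are at least $M/C$.*
3. *For any two members, any random filtration with $b$ shared bits, and either kind of filtration, the valuations can be coupled to be $k$-twins with probability at least $1-\exp(-M)$.*

For $b=0$ this gives $2^{\Omega(n)}$ graphs at pairwise distance $\Omega(n)$. When all value laws are point masses, item 3 is a finite-palette bound of the kind proved in [13]. The theorem shows that such bounds survive arbitrary independent noise on top of the palette.

The converse is the familiar observation that random labels eventually become identifiers [1].

**Proposition 4.2.** *For each $b$ and $X$ there is a random filtration with $b$ shared bits under which the SpectRe laws of any two non-isomorphic graphs on at most $n$ vertices satisfy*
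$$d_{TV}\ge1-n^2/2^{b+1}.$$
*If $b\ge4$ and color classes have size at most 8, they also satisfy $d_{TV}\ge\exp(-7n/2^b)$.*

Hence $\lceil3\log_2n\rceil$ shared bits allow separation with one sample. If $b$ is at most a sufficiently small multiple of $\log n$, Theorem 4.1 forces $\exp(n^{\Omega(1)})$ samples.

**Limitations.** The constant $c$ from our proof is very small, so the results make no prediction at benchmark sizes. They do not cover descriptors that carry node embeddings between levels, such as message-passing graph persistence [6], or that combine both kinds of filtration from one valuation. We leave open whether the law of SpectRe under the uniform filtration determines every uncolored graph, and how many samples strongly regular graphs require.

## 5 Conclusion

Random tie-breaking makes SpectRe report a spectrum after every edge, but exponentially many such diagrams may be needed to separate two graphs. Replacing the spectrum by a stronger WL-bounded invariant does not remove the obstruction. To avoid it, a method must leave the model studied here, for example by using more shared randomness or by comparing levels more closely than through their components.

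## A Proofs

We use Chernoff's inequality and two published existence results.

- **Expanders** [3]. There is $h\in(0,1]$ such that, for all large even $s$, some cubic graph $B$ on $s$ vertices has at least $h|S|$ edges leaving every set $S$ with $|S|\le s/2$.
- **Codes** [8]. There are $D\ge2$ and $\kappa\in(0,1)$ such that, for all large $M$, some binary matrix has $M$ columns, at most $M/2$ rows, at most $D$ ones in each row and column, and no nonzero kernel vector of weight below $\kappa M$.

Our gadgets are the CFI gadgets in the form of [7, 16]. Moving a twist along pebble-free paths follows [4, 5], and using sparse parity systems to obtain distant graphs follows [14]. The new steps are the construction of a hiding place from the noise and the resulting coupling, in Lemmas A.3–A.5.

### A.1 Proofs for Section 3

**Proof of Proposition 3.3.** Identify the vertices of two 3-twins by their bijection. The number $\gamma(x)$ is the first time at which the component of $x$ is not a singleton. Thus $\alpha$, $\gamma$ and all component partitions agree. Breaking remaining ties by a common vertex order gives the same death times.

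The number of cycles born at time $t$ in a component is its cycle rank minus the cycle ranks of the components it contains just before $t$. Equivalent components have equal vertex counts, edge counts and spectra. Hence the cycle tuples and all $\rho$-entries agree. The vertex case is the same, with birth times given by vertex values. ∎

We now develop the construction in the generality needed for both theorems. Fix an expander $B$ on $s$ vertices, with $s$ larger than a suitable absolute constant.

**Lemma A.1.** *If $|S|<hs/4$, then $B-S$ has a unique component $\Gamma(S)$ with more than $s/2$ vertices. For such sets, $S\subseteq S'$ implies $\Gamma(S')\subseteq\Gamma(S)$.*

*Proof.* If all components had size at most $s/2$, counting the edges that leave them would give $3|S|\ge h(s-|S|)$, so $|S|\ge hs/4$. Uniqueness and inclusion hold because any two sets of size above $s/2$ intersect. ∎

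#### The graphs

Let $A$ be a binary matrix with no zero rows and at most $D_0=D+2$ ones in each row and column. It may have no rows. Build a base graph $K$, whose vertices we call **nodes**, as follows.

- For each column $i$, take a copy $B_i$ of $B$, called a **block**.
- For each row $j$, add a **link node** and join it to one node of $B_i$ whenever $A_{ji}=1$. Different rows use different nodes of $B_i$, called its **ports**.

Let $E(v)$ be the set of base edges at $v$. Define $Z_v\le\mathbb F_2^{E(v)}$ to be the even-weight vectors at a block node and the two constant vectors at a link node. Every coordinate takes both values on $Z_v$.

For $\tau\in\mathbb F_2^{E(K)}$, the graph $G(\tau)$ has vertices $(v,z)$ with $z\in Z_v$, colored by $v$. For each base edge $e=uv$, its edges over $e$ are given by
$$(u,z)\sim(v,z')\iff z_e+z'_e=\tau_e.$$
The vertices over a node form its **fiber**, of size at most 8. The edges over a base edge form its **bundle**, whose size is at most 32 and does not depend on $\tau$. Every vertex has a neighbor in each adjacent fiber.

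For $g\in\prod_vZ_v$ and $e=uv$, put $(\delta g)_e=g_{u,e}+g_{v,e}$. The **translation** $\theta_g(v,z)=(v,z+g_v)$ is an isomorphism $G(\tau)\to G(\tau+\delta g)$. Let $\chi(\tau)_i$ be the sum of $\tau_e$ over the base edges meeting $B_i$. We write $\mathbf 1_e$ for the unit vector at $e$.

**Lemma A.2.** *A vector $\tau$ has the form $\delta g$ if and only if $\chi(\tau)\in\operatorname{Row}(A)$.*

*Proof.* The image of $\delta$ is spanned by two kinds of vectors. The first are $\mathbf 1_e+\mathbf 1_{e'}$, where $e,e'$ meet at a block node. These span $\ker\chi$, because blocks are connected and each base edge meets exactly one block. The second are the indicators of $E(j)$ for link nodes $j$, which $\chi$ maps to the rows of $A$. ∎

#### Finding a place for the twist

Fix a random filtration and one kind of filtration. A block is **plain** if all vertices over it have the all-zero label. When $b=0$, every block is plain.

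In the edge case, the **sites** of a block are its internal base edges. The **cells** of a site are the edges of its bundle, and the site **touches** its two ends. In the vertex case, the sites are the nodes of the block, the cells are the vertices of the fiber, and a site touches only itself.

In both cases a block has between $s$ and $3s/2$ sites. Each site has at most 32 cells and touches one or two nodes, and each node is touched by at most three sites. Given that the block is plain, its cell values are independent and are identically distributed within each site.

To handle atoms, attach an independent uniform $U\in(0,1)$ to each cell and regard it as part of the valuation. Given $(t,\xi)\in\mathbb R\times[0,1]$, call a cell **late** if its value exceeds $t$, or equals $t$ and $U>\xi$. A site is **marked** if some of its cells is late, and **empty** if all are late.

Let $\varphi(t,\xi)$ be the expected number of marked sites of $B_i$, given that it is plain. The function $\varphi(t,1)$ is nonincreasing and right-continuous in $t$. Its limit is at least $s$ at $-\infty$ and is $0$ at $+\infty$. Its left limit at $t$ is $\varphi(t,0)$, and $\varphi$ is continuous in $\xi$. We may therefore fix a threshold $(t_i,\xi_i)$, independent of $\tau$, with
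$$\varphi(t_i,\xi_i)=\varepsilon s,\qquad\varepsilon=h/40.$$

Use this threshold in $B_i$. Let $P$ consist of its ports and the nodes touched by marked sites. The block is **good** if it is plain, $|P|\le hs/8$, and it has an **outlet**, meaning a node $v\in P$ such that

- $v$ is not a port,
- $v$ has a neighbor in $\Gamma(P)$, and
- every marked site touching $v$ is empty.

**Lemma A.3.** *There is an absolute constant $c_0>0$ such that a block is good with probability at least $1-\exp(-c_0s)$, given that it is plain.*

*Proof.* Put $\lambda=h\varepsilon/18$ and $\eta=\lambda/384$. Call a site *faint* if each of its cells is late with probability less than $\eta$. The expected number of faint marked sites is at most $(3s/2)\cdot32\eta=\lambda s/8$. By Chernoff's inequality, with probability $1-\exp(-\Omega(s))$ the number of marked sites lies between $\varepsilon s/2$ and $2\varepsilon s$, and at most $\lambda s/4$ of them are faint. Condition on any such set of marked sites. Then
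$$\varepsilon s/6\le|P|\le4\varepsilon s+D_0\le hs/8.$$

The complement of $\Gamma(P)$ contains $P$ and has size below $s/2$. So at least $h\varepsilon s/6$ edges of the block leave $\Gamma(P)$, and all of them end in $P$. Hence at least $\lambda s$ nodes of $P$ have a neighbor in $\Gamma(P)$.

Discard the ports and the at most $\lambda s/2$ nodes touched by faint marked sites. At least $\lambda s/4$ nodes remain. Since $B$ is cubic, we can choose at least $\lambda s/16$ of them that are pairwise nonadjacent.

The sites are still independent under our conditioning. A marked site that is not faint is empty with conditional probability at least $\eta^{32}$. The chosen nodes are touched by disjoint sets of at most three sites. They are therefore outlets independently, each with probability at least $\eta^{96}$. The probability that none is an outlet is at most $\exp(-\eta^{96}\lambda s/16)$. ∎

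#### Inserting the twist

Suppose $B_i$ is good for a valuation of $G(\tau)$. Write $\Gamma=\Gamma(P)$. Choose an outlet $v$, a neighbor $u\in\Gamma$, and put $e'=uv$. We define a **switch** at $B_i$.

*Edge case.* Choose a marked site $e$ at $v$, which exists because $v\in P$ is not a port. Since $u\notin P$, the site $e'$ is unmarked, so $e\ne e'$. Put $\sigma=\mathbf 1_e+\mathbf 1_{e'}\in Z_v$. For every marked site $f=vv'$ at $v$, replace each edge $(v,z)(v',z')$ of its bundle by $(v,z+\sigma)(v',z')$, keeping its value and its $U$. Among these sites, $\sigma_f=1$ only for $f=e$.

*Vertex case.* Put $e=e'$ and $\sigma=0$. Replace the bundle over $e$ by that of $G(\tau+\mathbf 1_e)$, transferring edge values along a fixed bijection.

In both cases the result is a valuation of $G(\tau+\mathbf 1_e)$ with unchanged labels and vertex values.

**Lemma A.4.** *If $k\le hs/10$, the valued graphs $G$ and $G'$ before and after a switch are $k$-twins under the identity map.*

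*Proof.* If $t<t_i$, all cells of empty sites are absent. So every altered edge is absent, and $G_t=G'_t$. Assume from now on that $t\ge t_i$. Then all cells of unmarked sites of $B_i$ are present.

*Step 1: the components agree.* Let $W$ be the set of vertices of $G_t$ lying over $\Gamma\cup\{v\}$. In both graphs, all fibers and bundles within $\Gamma$ are fully present, and every present vertex over $v$ has a neighbor over $u$.

Since $3|P|<s/2$, some node $y\in\Gamma$ has all three neighbors in $\Gamma$. Any two elements of $Z_y$ agree in some coordinate, so the corresponding vertices have a common neighbor. Thus the fiber over $y$ lies in one component of the graph induced on $W$. Every other vertex of $W$ reaches this fiber along a path of adjacent fibers. Hence $W$ induces a connected subgraph of both $G_t$ and $G'_t$.

We have $G_t-W=G'_t-W$. The set of outside vertices with a neighbor in $W$ is also unchanged. In the edge case, this is because the switch moves only endpoints over $v$ and keeps values. In the vertex case, all altered edges that are present lie inside $W$. So the component partitions agree, and the components avoiding $W$ are identical graphs.

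*Step 2: near-isomorphisms.* Call $(g,f)$ *admissible* if $f$ is a base edge with an end in $\Gamma$, and
$$g_v=\sigma,\qquad g=0\text{ outside }\Gamma\cup\{v\},\qquad\delta g=\mathbf 1_e+\mathbf 1_f.$$
One admissible pair has $f=e'$ and $g=0$ away from $v$.

For an admissible pair, $\theta_g$ permutes $W$ and fixes all other vertices. It preserves labels because the block is plain. It maps $G(\tau)$ onto $G(\tau+\mathbf 1_e+\mathbf 1_f)$, which agrees with $G'$ except over $f$.

We claim that $\theta_g$ also maps $G_t$ onto $G'_t$, except possibly over $f$. In the vertex case this holds because it preserves the set of present vertices. In the edge case, bundles with no end in $\Gamma\cup\{v\}$ are unaltered and fixed pointwise. Since $\Gamma\cup\{v\}$ contains no port, every other bundle belongs to a site. If that site is unmarked, the bundle is fully present in both graphs. If it is marked, it joins $v$ to another node of $P$, and $\theta_g$ acts on it exactly as the switch does. This proves the claim.

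*Step 3: Duplicator's strategy.* For a set $S$ of at most $k$ nodes, put $\Gamma_S=\Gamma(P\cup(S\cap B_i))$. This is defined because $hs/8+hs/10<hs/4$. Let $S$ be the set of nodes under the pebbles. Duplicator maintains an admissible $(g,f)$ such that

- every pebbled pair has the form $(x,\theta_gx)$, and
- $f$ has an end $r_0\in\Gamma_S$.

Since $r_0\notin S$, Step 2 shows that such a position is a partial isomorphism. The invariant holds initially, and it survives the lifting of a pebble by Lemma A.1.

After the lifting, $|S|\le k-1$. For each node $y$ of $K$, choose a path $r_0,\dots,r_m$ in $\Gamma_S$ that ends in $\Gamma_{S\cup\{y\}}$. Put $f_0=f$ and $f_j=r_{j-1}r_j$ for $j\ge1$. Obtain $g^y$ from $g$ by adding $\mathbf 1_{f_j}+\mathbf 1_{f_{j+1}}$ at $r_j$ for each $0\le j<m$. The changes telescope, so $\delta g^y=\mathbf 1_e+\mathbf 1_{f_m}$. Thus $(g^y,f_m)$ is admissible, and $g^y$ agrees with $g$ on $S$.

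Duplicator plays the bijection that acts as $\theta_{g^y}$ on the fiber over each $y$. If Spoiler chooses a vertex over $y$, the pair $(g^y,f_m)$ restores the invariant. All her bijections permute $W$ and fix the rest, so the strategy restricts to the component containing $W$. ∎

#### The coupling

The position of the switch depends on the noise, so we must check that the switched valuation has the correct law.

**Lemma A.5.** *Let $k\le hs/10$. For any $\tau,\tau'$, the valuations of $G(\tau)$ and $G(\tau')$ can be coupled so that they have the same set $I$ of good blocks, and are $k$-twins whenever no nonzero vector of $\ker A$ vanishes on $I$. Different blocks are good independently.*

*Proof.* Goodness depends only on the labels and cells of the block in question, which gives independence.

The *state* of a valuation records which blocks are plain and, within those, which sites are marked and which are empty. Its law does not depend on $\tau$, and it determines $I$. For each state $\Sigma$ of positive probability, fix the choices that define a switch at each good block. Let $Q_{\tau,\Sigma}$ be the law of the valuation of $G(\tau)$ conditioned on $\Sigma$.

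A translation is a color-preserving isomorphism and preserves the state. It therefore carries $Q_{\tau,\Sigma}$ to $Q_{\tau+\delta g,\Sigma}$.

With its choices fixed, a switch transfers edge data along fixed bijections between bundles over the same base edge. Given that the block is plain, these data are i.i.d. within each bundle, have the same law in both graphs, and are independent of all other data. The transfer therefore preserves the law conditioned on plainness. It also preserves the state, so it carries $Q_{\tau,\Sigma}$ to $Q_{\tau+\mathbf 1_e,\Sigma}$.

Now sample a valuation of $G(\tau)$, with state $\Sigma$. Suppose no nonzero vector of $\ker A=\operatorname{Row}(A)^\perp$ vanishes on $I$. Then $\operatorname{Row}(A)$ and the unit vectors indexed by $I$ span the whole space. Choose $J\subseteq I$, depending only on $\Sigma$, with
$$\chi(\tau)+\mathbf 1_J+\chi(\tau')\in\operatorname{Row}(A).$$
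Switch at each block of $J$ in turn. Each switch flips the corresponding coordinate of $\chi$, so Lemma A.2 gives a translation of the result onto $G(\tau')$. Fix one such translation for each $\Sigma$. The outcome has law $Q_{\tau',\Sigma}$ and is a $k$-twin of the original valuation by Lemma A.4.

For every other state, sample the second valuation independently from $Q_{\tau',\Sigma}$. ∎

**Proof of Theorem 3.4.** Let $s=n/4$, and let $A$ have one column and no rows, so that $K=B$. Put $G=G(0)$ and $H=G(\mathbf 1_e)$ for any base edge $e$. Fibers have four vertices, and each vertex has two neighbors in each adjacent fiber. So both graphs are 6-regular on $n$ vertices.

Here $\ker A=\mathbb F_2$, so the coupling of Lemma A.5 succeeds whenever the single block is good. Lemma A.3 gives (a) with $c=\min(h/40,c_0/4)$. Proposition 3.3 then gives the upper bound in (b).

For the lower bound we use a count in the spirit of [16]. Let $j=3s/2=3n/8$ be the number of bundles. Let $N(G)$ be the number of $j$-element edge sets of $G$ that cover exactly $s$ vertices, and define $N(H)$ likewise. Group these edge sets according to the set of bundles they miss.

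If this set contains the bundle over $f$, the group contributes equally to $N(G)$ and $N(H)$. Indeed, a translation maps $H$ onto $G(\mathbf 1_f)$, which coincides with $G$ away from $f$.

An edge set that misses no bundle meets every fiber. If it covers only $s$ vertices, it covers exactly one vertex $(v,g_v)$ in each fiber. In $G(\tau)$, such sets correspond exactly to solutions of $\delta g=\tau$. There is a solution for $G$, and by Lemma A.2 there is none for $H$. Therefore $N(G)\ge N(H)+1$. In particular, the underlying uncolored graphs are not isomorphic.

Under the uniform filtration, the first $j$ edges form a uniformly random $j$-subset of the $3n$ edges. The diagram reveals the $j$-th smallest edge value $t$, and the vertices covered by these edges are those with $\gamma\le t$. So the event that they cover exactly $s$ vertices is determined by the diagram. Its probabilities for $G$ and $H$ differ by at least
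$$\binom{3n}{3n/8}^{-1}\ge22^{-3n/8}\ge4^{-n}.\qquad∎$$

**Proof of Corollary 3.5.** For a deterministic filtration the diagrams are constants. They coincide with positive probability under the coupling, so they are equal. For an adaptive test, use the same internal randomness on both graphs and apply the coupling afresh in each round while the observations agree. A union bound gives $T\exp(-cn)$. Finally, by Chebyshev's inequality, $O(16^n)$ samples estimate the probability of the event above to within $4^{-n}/3$, with probability at least $2/3$. ∎

### A.2 Proofs for Section 4

**Lemma A.6.** *If $G(\tau)$ and $G(\tau')$ have edit distance $m$, then $\chi(\tau)+\chi(\tau')$ is within Hamming distance $2D_0m$ of $\operatorname{Row}(A)$.*

*Proof.* Let $\psi$ be an optimal color-preserving bijection. For all but at most $m$ base edges, $\psi$ maps the bundle of $G(\tau)$ onto that of $G(\tau')$. Call a node *clean* if it meets none of the exceptional base edges. At most $2m$ nodes are not clean.

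Two vertices over $v$ have the same neighbors in the bundle over $e$ exactly when their $e$-coordinates agree. At a clean node, $\psi$ therefore preserves the partition of $Z_v$ by each coordinate. So it has the form $z\mapsto z+g_v$, where $g_v$ is the image of $0$ and hence lies in $Z_v$. Set $g_v=0$ at the other nodes.

The vector $\tau+\tau'+\delta g$ vanishes on every base edge with two clean ends. Since $K$ has maximum degree at most $D_0$, this vector has weight at most $2D_0m$. The map $\chi$ does not increase weight, and $\chi(\delta g)\in\operatorname{Row}(A)$. ∎

**Proof of Theorem 4.1.** Fix a large even $s\ge10k/h$, depending only on $k$, with $\exp(-c_0s)\le1/2$. At most $8s$ vertices lie over a block. By Lemma A.3, each block is good with probability at least
$$p_0=2^{-8sb-1}.$$
Put $R=\lceil2/(\kappa p_0)\rceil$, and let $A_0$ be the code matrix with $M$ columns, with any zero rows removed.

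The matrix $A$ has columns $(i,j)$ for $1\le i\le M$ and $1\le j\le R$. Its rows are those of $A_0$, placed on the columns $(i,1)$, together with one row supported on $\{(i,j),(i,j+1)\}$ for each $i$ and each $j<R$. It has at most $RM$ rows and at most $D_0$ ones in each row and column. The graphs $G(\tau)$ thus have at most $(8s+2)RM$ vertices, degree at most $4D_0$, and color classes of size at most 8. This gives item 1.

The kernel of $A$ consists of the vectors of $\ker A_0$ with each coordinate repeated $R$ times. It has at most $2^M$ elements, and each nonzero element has weight at least $\kappa RM$. The probability that one of these vanishes on all good blocks is at most
$$2^M(1-p_0)^{\kappa RM}\le2^M\exp(-2M)\le\exp(-M).$$
Lemma A.5 now gives item 3 for all $\tau,\tau'$.

It remains to choose the family. Take a maximal set $Y\subseteq\mathbb F_2^M$ such that the difference of any two distinct elements is at distance more than $M/20$ from $\operatorname{Row}(A_0)$. A Hamming ball of radius $M/20$ has at most $2^{0.3M}$ points, and $|\operatorname{Row}(A_0)|\le2^{M/2}$. Maximality gives $|Y|\ge2^{M/5}$.

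Consider the linear map $\mathbb F_2^{RM}\to\mathbb F_2^M$ that sums the coordinates $(i,j)$ over $j$. It does not increase weight, and it maps $\operatorname{Row}(A)$ onto $\operatorname{Row}(A_0)$. For each $y\in Y$, choose $\tau_y$ such that $\chi(\tau_y)$ maps to $y$. By Lemma A.6, the graphs $G(\tau_y)$ have pairwise edit distance more than $M/(40D_0)$. This gives item 2. ∎

**Proof of Proposition 4.2.** Take all laws to be point masses, with distinct vertex values for distinct types and distinct edge values for distinct unordered pairs of types. Suppose the labels are distinct within each color class of $G$. The $\alpha$-entries are then distinct and list the vertex types, while the finite $d$-entries list the adjacent pairs of types. Such a diagram determines $G$, so it cannot arise from a non-isomorphic graph.

Hence $d_{TV}$ is at least the probability of this event, which is at least $1-\binom n22^{-b}$. If $b\ge4$, a class of size $m\le8$ receives distinct labels with probability
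$$\prod_{i<m}\big(1-i2^{-b}\big)\ge\exp\big(-m(m-1)2^{-b}\big)\ge\exp\big(-7m2^{-b}\big),$$
using $1-x\ge\exp(-2x)$ for $0\le x\le1/2$. Multiplying over the color classes completes the proof. ∎
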